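\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\II}{\mathcal I}
\newcommand{\RR}{\mathfrak R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Hs}{H_{\mathrm{sym}}}
\newcommand{\Ha}{H_{\mathrm{all}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\vol}{vol}

\title{The Sample Complexity Gain from Invariances\\ in Every Dimension and at Every Accuracy}
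\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known rates for kernel regression with invariances on a general manifold fix the manifold and the group and let the number of samples grow. In applications, however, the group is large because the dimension is large. We determine the minimax sample complexity of learning an invariant Sobolev function on a compact manifold, with constants independent of the dimension, the group, the noise level, and the accuracy. It is a sum of two terms. The first counts invariant eigenfunctions and underlies the known rates. The second is the largest number of invariant Dirichlet eigenfunctions per unit volume in a subset of the manifold. Under nonnegative Ricci curvature, our bounds match up to a constant factor in the number of samples and a factor arbitrarily close to one in the error. Under a negative curvature bound, a logarithm may be lost in the second term. The upper bound is attained by kernel ridge regression. For sets of $m$ points on a sphere or a torus, the gain from permutation invariance at error $\eps$ is $\min\{m!,1/\eps\}$ up to a factor $e^{O(m)}$, and we compute its exact exponential rate in the high-dimensional regime.
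\end{abstract}

\section{Introduction}

Functions of sets, graphs, images, and spectral data do not change under certain transformations of their input. A model that respects these transformations should need fewer samples, and one would like to know how many fewer.

Tahmasebi and Jegelka \cite{TJ} studied this question for Kernel Ridge Regression (KRR) on a compact manifold $\M$ with a compact group $G$. For an invariant target of Sobolev smoothness $s>d/2$, where $d=\dim(\M/G)$, their main theorem gives an error of order
\begin{equation}\label{eq:old}
\big(\sigma^2\vol(\M/G)/n\big)^{s/(s+d/2)} .
\end{equation}
A finite group then acts like a multiplication of the sample size by $|G|$, which is $m!$ for sets with $m$ elements.

The derivation of \eqref{eq:old} discards terms that are of lower order as $n\to\infty$ with $\M$ and $G$ fixed. But $m!$ is large only if the dimension is large, and then the discarded terms may dominate at every realistic $n$. We therefore ask: \emph{how many samples are needed for a given error, uniformly over the dimension, the group, and the noise level?}

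\textbf{Main results.} Let the target have Sobolev norm at most $B$, of any order $s>0$. We prove that the number of samples needed for squared error $\eps$ is
\begin{equation}\label{eq:informal}
\frac{\sigma^2}{\eps}\,N(\lambda)\;+\;\sup_{A}\frac{N_A(\lambda)}{\mu(A)},\qquad \lambda=(B^2/\eps)^{1/s}.
\end{equation}
Here $N(\lambda)$ counts the invariant Laplace eigenfunctions with eigenvalue at most $\lambda$. The count $N_A(\lambda)$ is its Dirichlet analogue on an invariant set $A$, and $\mu$ is the normalized volume. Formula \eqref{eq:informal} holds up to a constant factor, after $\lambda$ is changed by a factor $1\pm\delta$ for any chosen $\delta$. The constant depends only on $s$, $\delta$, and a lower bound on the Ricci curvature. If that bound is negative, our upper bound has at most an additional factor $1+\log_2\lambda$ in the second term.

The first term of \eqref{eq:informal} produces \eqref{eq:old}. The second term changes the answer in two ways. For a fixed manifold it can dominate, so that \eqref{eq:old} needs an additional hypothesis. For sets it dominates over a very long range: the gain $m!$ appears only once $\eps$ is about $1/m!$, which takes $(m!)^{(1-o(1))km/(2s)}$ samples if the elements have dimension $k$. At error $(am)^{-s}$, the gain is exponential in $m$, and its base tends to $(e/2)^k$ as $a\to\infty$.

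The lower bound is a counting argument: a region that carries many degrees of freedom must receive as many samples. The main work is to show that there is no other obstruction. We do this by following the posterior covariance of a Gaussian process one sample at a time, and cutting the manifold along the level sets of the posterior variance.

Our contributions are the following.
\begin{itemize}
\item We give non-asymptotic, dimension-free upper and lower bounds on the sample complexity, for every compact group and every $s>0$. They match under nonnegative Ricci curvature.
\item We prove a trace inequality that bounds the information in one random sample through Dirichlet eigenvalue counts.
\item We evaluate the gain for sets, graphs, and images as the dimension grows, including its exact exponential rate for sets.
\end{itemize}

\section{Related Work}

The closest work is \cite{TJ}, which extended the analysis of finite groups on spheres by Bietti, Venturi, and Bruna \cite{BVB}. The asymptotics of $N(\lambda)$ for a fixed action go back to Br\"uning and Heintze \cite{BH} and Donnelly \cite{Don}. Later papers treat unknown symmetries \cite{CA} and polynomial-time algorithms \cite{S25,S26}. In \cite{S26}, the rate \eqref{eq:old} remains the statistical benchmark for Sobolev classes.

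Several results allow the dimension to grow in particular models. Mei, Misiakiewicz, and Montanari \cite{MMM} analyze invariant kernels on spheres and hypercubes with polynomially many samples. Lu et al.\ \cite{Lu} find the Pinsker constant on spheres in that regime, without invariances. Tahmasebi and Weber \cite{TW} obtain size-independent rates for sets and graphs with Gaussian reference measure, under assumptions on the empirical loss and score. Biau \cite{Biau} gives non-asymptotic bounds on the Johnson graph, including the effect of unsampled inputs. The spectral quantity in these results is a global count of features, which corresponds to the first term of \eqref{eq:informal}.

Pathak, Wainwright, and Xiao \cite{PWX} express the random-design minimax risk over an ellipsoid, within a factor of four, as a supremum over Gaussian priors. Our estimator and Lemma~\ref{lem:saddle} follow their approach. What we add is the evaluation of this supremum in geometric terms, together with a lower bound that loses only a factor close to one in the error. Explicit analyses of least squares and KRR commonly use the supremum of a leverage function \cite{CDL,FS}. For sets, that supremum is as large as it is without invariances. The role of empty regions in fixed dimension is studied in \cite{KNS}.

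The second term of \eqref{eq:informal} is a higher-order relative of the spectral profile \cite{GMT}. The one-step recursion for the posterior trace is familiar from learning curves of Gaussian processes \cite{Sol} and from randomly pivoted Cholesky factorization \cite{CETW}. Our localization is modeled on the IMS formula \cite{CFKS} and the Hoffmann-Ostenhof inequality \cite{HO}. The application to sets uses an entropy argument of Hauray and Mischler \cite{HM}.

\section{Preliminaries and Problem Statement}

Let $\M$ be a smooth, connected, compact Riemannian manifold without boundary, and let $\mu$ be its normalized volume. Let $G$ be a closed group of isometries of $\M$. Fix $\kappa\ge0$ with $\Ric\ge-\kappa$. Such a $\kappa$ always exists and does not grow under products. It is zero for spheres, flat tori, and their products.

We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $L^2_\inv$ for the invariant subspace. Put $L=-\Delta$ and $\EE(f)=\int|\nabla f|^2d\mu$. Let $(\phi_\ell)$ be an orthonormal eigenbasis of $L$ in $L^2_\inv$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. If $G$ is transitive, set $\lambda_1=\infty$. Let $\Pi_\lambda$ project onto the $\phi_\ell$ with $\lambda_\ell\le\lambda$, and let $N(\lambda)=N(\lambda;G)$ be its rank. The Sobolev norm of an invariant function is
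\[
\|f\|_{\HH^s}^2=\sum_\ell\max(1,\lambda_\ell)^s\langle f,\phi_\ell\rangle^2 .
\]

We observe $n$ i.i.d.\ pairs $(x_i,y_i)$ with $x_i\sim\mu$ and $y_i=f^\star(x_i)+\xi_i$. The noise satisfies $\E[\xi_i|x_i]=0$ and $\E[\xi_i^2|x_i]\le\sigma^2$, where $\sigma>0$. The excess population risk of $\hat f$ is $\|\hat f-f^\star\|^2$. The minimax risk and the sample complexity are
\[
\RR_n=\inf_{\hat f}\ \sup\ \E\|\hat f-f^\star\|^2,\qquad n_G(\eps)=\min\{n:\RR_n\le\eps\}.
\]
The supremum is over these noise laws and all invariant $f^\star$ with $\|f^\star\|_{\HH^s}\le B$. The \emph{gain} is $n_{\id}(\eps)/n_G(\eps)$, where $\id$ denotes the trivial group.

In high dimension $s$ is small relative to the dimension, and the Sobolev space has no reproducing kernel. We instead use the \emph{admissible} kernels
\[
\Omega(x,y)=\sum_jh_j(x)h_j(y),\qquad h_j\in L^2_\inv,\qquad\sum_j\|h_j\|_{\HH^s}^2\le B^2 .
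\]
We take invariant Borel representatives of the $h_j$ and set them to zero on the null set where $\sum_jh_j^2=\infty$. A kernel is identified with its integral operator. Let $\mathbf K$ be the Gram matrix of the inputs $\mathbf x=(x_1,\dots,x_n)$. KRR with regularization parameter $\sigma^2/n$ and the associated posterior covariance are
\[
\hat f=\Omega(\cdot,\mathbf x)(\mathbf K+\sigma^2I)^{-1}\mathbf y,\qquad
\Sigma_n=\Omega-\Omega(\cdot,\mathbf x)(\mathbf K+\sigma^2I)^{-1}\Omega(\mathbf x,\cdot).
\]
Put $\Phi_n(\Omega)=\E\tr\Sigma_n$. The \emph{least favorable kernel} $\Omega_n^\star$ is an admissible maximizer of $\Phi_n$. It exists by Lemma~\ref{lem:saddle}, is invariant in each argument, and does not depend on the data.

\section{Main Results}

For an invariant Borel set $A$, consider spaces of invariant functions in $H^1(\M)$ that vanish almost everywhere outside $A$ and satisfy $\EE(f)\le\lambda\|f\|^2$. Let $N_A(\lambda)$ be the largest dimension of such a space. For a smooth domain, this is the number of invariant Dirichlet eigenvalues up to $\lambda$. Define
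\[
Q(\lambda)=\sup_{\mu(A)>0}\frac{N_A(\lambda)}{\mu(A)} .
\]
The function $Q$ is finite and nondecreasing, and $Q\ge N\ge1$ (Lemma~\ref{lem:basic}).

\begin{theorem}[Sample complexity of KRR with invariances]\label{thm:upper}
Let $s>0$ and $\delta\in(0,1/2]$. There is $C=C(s,\delta,\kappa)$ with the following property. Suppose that $\lambda=(B^2/\eps)^{1/s}\ge2$, and put $\bar\lambda=(1+\delta)\lambda$. Let $J$ be the largest integer $j\ge0$ with $2^{-j}\lambda\ge\max(1,\lambda_1)$, or $J=0$ if there is none. If
\begin{equation}\label{eq:upper}
n\ge C\Big[\frac{\sigma^2}{\eps}N(\bar\lambda)+\sum_{j=0}^JQ(2^{-j}\bar\lambda)\Big],
\end{equation}
then KRR with the kernel $\Omega_n^\star$ satisfies $\E\|\hat f-f^\star\|^2\le\eps$ for every invariant $f^\star$ with $\|f^\star\|_{\HH^s}\le B$. If $\kappa=0$, the sum in \eqref{eq:upper} can be replaced by $Q(\bar\lambda)$.
\end{theorem}

The two terms correspond to two tasks.
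\begin{itemize}
\item \textbf{Averaging the noise.} There are $N(\lambda)$ coefficients to estimate with total squared error $\eps$.
\item \textbf{Covering the manifold.} A set $A$ receives about $n\mu(A)$ samples and carries $N_A(\lambda)$ degrees of freedom. This cost is present however small the noise is.
\end{itemize}
The next theorem shows that no estimator avoids either task.

\begin{theorem}[Minimax optimality]\label{thm:lower}
In the setting of Theorem~\ref{thm:upper}, there is $c=c(s,\delta,\kappa)>0$ such that
\[
n_G(\eps)\ge c\Big[\frac{\sigma^2}{\eps}N\big((1-\delta)\lambda\big)+Q\big((1-\delta)\lambda\big)\Big].
\]
This holds already for Gaussian noise of variance $\sigma^2$.
\end{theorem}

\begin{corollary}\label{cor:main}
Put $\Psi(u)=\sigma^2N(u)/\eps+Q(u)$. On every manifold with $\Ric\ge0$ and for every $G$,
\[
c\,\Psi\big((1-\delta)\lambda\big)\le n_G(\eps)\le C\,\Psi\big((1+\delta)\lambda\big),
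\]
where $c$ and $C$ depend only on $s$ and $\delta$.
\end{corollary}

It matters that $\delta$ is arbitrary. In high dimension, multiplying $\lambda$ by a fixed constant can multiply $\Psi$ by a factor exponential in the dimension. A bound that is tight only up to a constant factor in the risk cannot identify the exponential rates of Section~\ref{sec:sets}.

\begin{remark}
For $\kappa>0$, the sum in \eqref{eq:upper} is at most $(1+\log_2\lambda)Q(\bar\lambda)$. It is comparable to $Q(\bar\lambda)$ whenever $Q$ grows like a power. Our constants deteriorate quickly as $\delta\to0$. The kernel $\Omega_n^\star$ depends on $s,B,\sigma,n$, and we make no claim about the cost of computing it. Finally, $Q$ is a feature of the Sobolev ball. Under the additional assumption $|f^\star|\le\sigma$, the projection estimator has variance at most $2\sigma^2N(\lambda)/n$, and $Q$ is not needed.
\end{remark}

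\subsection{Proof Idea and a Trace Inequality}

The worst-case risk of our estimator is at most $\Phi_n(\Omega_n^\star)$. If the current posterior covariance is $\Sigma$, one more sample lowers its trace on average by
\[
\II(\Sigma)=\iint\frac{\Sigma(x,y)^2}{\Sigma(x,x)+\sigma^2}\,d\mu(x)\,d\mu(y).
\]
As long as the trace exceeds $\eps$, the Sobolev constraint forces a fixed fraction of it to lie at low frequencies. The following inequality turns this into progress.

\begin{theorem}[Trace inequality]\label{thm:trace}
Let $\gamma\in(0,1]$, $u\ge1$, and $u^+=(1+\gamma)^2u$. Let $\Sigma$ be a positive operator on $L^2_\inv$ with trace $w\in(0,\infty)$ and $\tr(\Pi_u\Sigma)\ge\gamma w/2$. Then
\[
\II(\Sigma)\ge\frac{c\,w^2}{\sigma^2N(u^+)+w\,Q(u^+)},\qquad c=c(\gamma,\kappa)\in(0,1].
\]
\end{theorem}

Theorem~\ref{thm:upper} follows by applying this inequality at dyadic frequencies. When $\kappa=0$, a growth lemma for $Q$ sums the dyadic scales.

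\subsection{Proof Idea of the Trace Inequality}

If the variance $\rho(x)=\Sigma(x,x)$ were constant, the inequality would follow from Cauchy--Schwarz and the rank of $\Pi_u$. In general $\rho$ varies over many orders of magnitude. We cut $\M$ into randomly shifted level sets of $\log\rho$. Since $|\Sigma(x,y)|\le\sqrt{\rho(x)\rho(y)}$, the cutting loses only a small part of the low-frequency trace, however many levels there are. On each piece $A$, the variance is constant up to a bounded factor, and the low-frequency space has dimension $O(Q\mu(A))$. Cauchy--Schwarz then applies piece by piece. Curvature is used only to turn a function with some low-frequency content into a smooth one without enlarging the measure of its support too much.

\subsection{Application to a Fixed Manifold}

Let $d$ be the smallest codimension of an orbit, which is the dimension of the quotient. Let $d_*$ be the largest codimension of an orbit.

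\begin{corollary}\label{cor:fixed}
Fix $\M$, $G$ with $d\ge1$, and $s,B,\sigma>0$. Then $Q(\lambda)\asymp\lambda^{d_*/2}$ for $\lambda\ge1$, and
\[
\RR_n\asymp n^{-2s/\max\{2s+d,\ d_*\}} .
\]
\end{corollary}

\textbf{Comparison to prior work.} The exponent in \eqref{eq:old} is thus correct if and only if $2s+d\ge d_*$. This always holds for finite groups, but it does not follow from $s>d/2$. For example, let $SO(4)$ rotate $\mathbb S^4$ about its poles and take $s=1$. Then $d=1$ and $d_*=4$, so the minimax risk is of order $n^{-1/2}$, whereas \eqref{eq:old} gives $n^{-2/3}$. A polar cap of radius $n^{-1/4}$ is empty with constant probability and can hide an invariant bump. The proof in \cite{TJ} uses a local eigenfunction count of order $\lambda^{d/2}$ at every point, and this fails at the poles.

\section{Examples and Applications}

Throughout this section $\sigma=B=1$ and $\lambda=\eps^{-1/s}\ge2$. Let $\X$ be a round sphere or a flat torus of dimension $k\ge1$, with eigenvalues $0=\nu_0<\nu_1\le\cdots$. We take $\M=\X^m$. Constants may depend on $\X$ and $s$, but never on $m$ or $G$.

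\subsection{Sets, Graphs, and Images at a Fixed Accuracy}

These three models use groups $G\le S_m$ that permute the factors. For sets, $G=S_m$. For graphs on $v$ vertices, the $m=\binom v2$ factors are edge attributes and $G=S_v$. For images, $m=v^2$ and $G$ consists of the cyclic shifts in both directions.

\begin{proposition}\label{prop:fixedeps}
Fix $\lambda>\nu_1$ that is not a finite sum of eigenvalues of $\X$, and let $j=\lfloor\lambda/\nu_1\rfloor$. Then $n_G(\eps)\asymp N(\lambda;G)$ for all $m$ and all $G\le S_m$, with constants that may depend on $\lambda$. As $m\to\infty$, this is of order $m^j$ without invariances, of order $m^{j-1}$ for images, and bounded for sets and graphs.
\end{proposition}

For images the full gain $|G|$ is therefore already present at a fixed accuracy, in agreement with the kernel analysis of \cite{MMM}. For sets and graphs it is polynomial in $m$.

\subsection{Sets at Higher Accuracy}\label{sec:sets}

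Write $Z(t)=\sum_\ell e^{-t\nu_\ell}$ and $\Ent(g^2)=\int g^2\log g^2\,d\mu$. For $a>0$, define
\[
\Hs(a)=\sup\{\Ent(g^2):g\in H^1(\X),\ \|g\|=1,\ \EE(g)\le a\},\qquad
\Ha(a)=\inf_{t>0}\{at+\log Z(t)\}.
\]

\begin{theorem}[Gain from permutation invariance]\label{thm:sets}\leavevmode
\begin{enumerate}
\item[(a)] For every $m$, every $G\le S_m$, and every $\lambda\ge2m$,
\[
\Big(\frac{c\lambda}m\Big)^{km/2}\Big(1+\frac1{\eps|G|}\Big)\le n_G(\eps)\le\Big(\frac{C\lambda}m\Big)^{km/2}\Big(1+\frac1{\eps|G|}\Big).
\]
\item[(b)] For $2\le\lambda\le2m$, we have $\log(1+n_{S_m}(\eps))\asymp\lambda$.
\item[(c)] If $\eps=(am)^{-s}$ with $a>0$ fixed, then as $m\to\infty$,
\[
\frac1m\log n_{S_m}(\eps)\to\Hs(a),\qquad\frac1m\log n_{\id}(\eps)\to\Ha(a).
\]
Moreover, $\Ha(a)-\Hs(a)\to k\log(e/2)$ as $a\to\infty$.
\end{enumerate}
\end{theorem}

By (a), the gain is $\min\{|G|,1/\eps\}$ up to a factor $e^{O(m)}$. This extends to $\lambda<2m$, where both quantities are $e^{O(m)}$. In the regime of (c), $\log N(\lambda;S_m)=o(m)$, while the logarithm of the sample complexity is linear in $m$. Counting invariant eigenfunctions alone thus gives the wrong exponential rate for sets.

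\subsection{Sign Flips of Eigenvectors}

Let $\X=\mathbb S^k$ and $G=\{\pm1\}^m$. The group $O(k+1)^m$ acts transitively and commutes with $G$, so the local count $N_x$ of Lemma~\ref{lem:basic} is constant. By that lemma and Corollary~\ref{cor:main}, $n_G(\eps)$ lies between constant multiples of $N((1\pm\delta)\lambda)/\eps$. In this example the eigenfunction count gives the answer for all $m$ and $\eps$.

\section{Conclusion}

The sample complexity of invariant Sobolev regression is governed, in every dimension, by a global eigenfunction count and by the largest density of Dirichlet eigenfunctions. A symmetry may reduce the first much more than the second. This is why the factorial gain for sets appears only at extremely small errors. It remains open whether the same guarantee can be attained by an efficiently computable kernel that adapts to the smoothness.

\appendix

\section{Preliminaries}

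\subsection{Heat Flow and Wave Propagation}

Let $P_t=e^{-tL}$, and let $p_t(x,y)$ be its kernel with respect to $\mu$. The kernel is symmetric and positive, and it integrates to one in each variable. Functions of $L$ commute with $G$. We use three known facts.
\begin{enumerate}
\item[(F1)] \emph{Harnack inequality} \cite{Wang}. If $\Ric\ge-\kappa$ and $f\ge0$ is bounded, then
\[
(P_tf(x))^2\le P_t(f^2)(y)\exp\Big[\Big(\frac1{2t}+\kappa\Big)\operatorname{dist}(x,y)^2\Big].
\]
The coefficient in \cite{Wang} is $\kappa/(1-e^{-2\kappa t})$, which is at most $1/(2t)+\kappa$.
\item[(F2)] \emph{Finite propagation speed} \cite{CGT}. Let $F$ be an even Schwartz function whose Fourier transform is supported in $[-R,R]$. Then $F(\sqrt{L/\lambda})h$ is supported within distance $R/\sqrt\lambda$ of the support of $h$.
\item[(F3)] \emph{Reverse Poincar\'e inequality} \cite[Section 4.7]{BGL}. If $\Ric\ge0$ and $g$ is bounded, then $2t|\nabla P_tg|^2\le P_t(g^2)-(P_tg)^2$.
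\end{enumerate}
Markov's inequality for the spectral measure of an invariant $f$ gives, for $\lambda,\gamma>0$,
\begin{equation}\label{eq:markov}
\EE(f)\le\lambda\|f\|^2\quad\Longrightarrow\quad\|\Pi_{(1+\gamma)\lambda}f\|^2\ge\frac\gamma{1+\gamma}\|f\|^2 .
\end{equation}

\subsection{Elementary Bounds on $Q$}

\begin{lemma}\label{lem:basic}
Let $N_x(\lambda)=\sum_{\lambda_\ell\le\lambda}\phi_\ell(x)^2$. For $\lambda,\gamma>0$,
\begin{gather}
N(\lambda)\le Q(\lambda)\le(1+1/\gamma)\sup_xN_x((1+\gamma)\lambda),\label{eq:Qlocal}\\
Q(\lambda)\le N(\lambda)\sup\{1/\mu(A):N_A(\lambda)\ge1\}.\label{eq:Qvol}
\end{gather}
If $\|f\|=1$ and $f$ vanishes outside $A$, then $\log(1/\mu(A))\le\Ent(f^2)$.
\end{lemma}

\begin{proof}
The min-max principle gives $N_A\le N_\M=N$. This proves the first inequality and \eqref{eq:Qvol}. Let $(f_i)$ be an orthonormal basis of a space realizing $N_A(\lambda)$. By \eqref{eq:markov} and Bessel's inequality,
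\[
\frac\gamma{1+\gamma}N_A(\lambda)\le\sum_{\lambda_\ell\le(1+\gamma)\lambda}\sum_i\langle f_i,\one_A\phi_\ell\rangle^2\le\int_AN_x((1+\gamma)\lambda)\,d\mu .
\]
The last claim is Jensen's inequality for $z\log z$ on $A$.
\end{proof}

\subsection{Smoothing with Control of the Support}

\begin{lemma}\label{lem:smooth}
Let $s>0$, $\lambda\ge1$, and $\alpha,\gamma\in(0,1]$. Let $V\subset L^2_\inv$ be a finite-dimensional space of functions that vanish outside an invariant set $A$ and satisfy $\|\Pi_\lambda f\|^2\ge\alpha\|f\|^2$. Then there are an invariant set $A'$ and a space $V'$ of smooth invariant functions vanishing outside $A'$ such that
\[
\dim V'=\dim V,\qquad\mu(A')\le C\mu(A),\qquad\|g\|_{\HH^s}^2\le((1+\gamma)\lambda)^s\|g\|^2\quad(g\in V').
\]
The constant $C$ depends only on $s,\alpha,\gamma,\kappa$.
\end{lemma}

\begin{proof}
Put $t=1/\lambda$, $\theta=\alpha/(4e^2)$, and $A_1=\{P_t\one_A\ge\theta\}$. This set is closed and invariant. For $f\in V$, let $h=\one_{A_1}P_tf$, so that $\|h\|\le\|f\|$. Cauchy--Schwarz gives $(P_tf)^2\le P_t\one_A\cdot P_t(f^2)$, and hence $\|P_tf-h\|^2\le\theta\|f\|^2$. Since $\|\Pi_\lambda P_tf\|\ge e^{-1}\sqrt\alpha\|f\|$, we obtain
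\[
\|\Pi_\lambda h\|\ge\frac{\sqrt\alpha}{2e}\|f\| .
\]

Let $\eta=\frac\alpha{16e^2}[(1+\gamma)^s-(1+\gamma/2)^s]$. Choose a real even Schwartz function $F$, with Fourier transform supported in some interval $[-R,R]$, such that
\[
F\ge\tfrac12\ \text{ on }[-1,1],\qquad|z|^{2s}F(z)^2\le\eta\ \text{ for }z^2\ge1+\gamma/2 .
\]
To obtain $F$, approximate a smooth cutoff in the Schwartz topology, in which functions with compactly supported Fourier transform are dense. The number $R$ depends only on $s,\alpha,\gamma$.

Set $g=F(\sqrt{L/\lambda})h$. Then $g$ is smooth and invariant, and $\|g\|\ge\sqrt\alpha\|f\|/(4e)$. In particular, the linear map $f\mapsto g$ is injective. Let $V'$ be its image. Splitting the spectrum at $(1+\gamma/2)\lambda$ gives
\[
\|g\|_{\HH^s}^2\le((1+\gamma/2)\lambda)^s\|g\|^2+\eta\lambda^s\|f\|^2\le((1+\gamma)\lambda)^s\|g\|^2 .
\]
By (F2), $g$ vanishes outside the closed $R/\sqrt\lambda$-neighborhood $A'$ of $A_1$. By (F1) and $\lambda\ge1$, we have $P_t\one_A\ge\theta^2e^{-R^2(1/2+\kappa)}$ on $A'$. Since $\int P_t\one_A\,d\mu=\mu(A)$, Markov's inequality bounds $\mu(A')$ as claimed.
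\end{proof}

\section{Proof of Theorem \ref{thm:trace}}

Write $\Sigma(x,y)=\sum_jh_j(x)h_j(y)$ with invariant $h_j$, and let $\rho(x)=\Sigma(x,x)$. Then $\int\rho\,d\mu=w$ and $|\Sigma(x,y)|\le\sqrt{\rho(x)\rho(y)}$. Put
\[
u'=(1+\gamma)u,\qquad t=\frac{\log(16/\gamma)}{\gamma u},\qquad\alpha=e^{-tu'}=(\gamma/16)^{1+1/\gamma},\qquad T=\frac1{2\alpha}.
\]
The hypothesis gives $\tr(P_t\Sigma)\ge e^{-tu}\gamma w/2=8\alpha w$.

\emph{Step 1: cutting along level sets.} Let $z=\log\max(1,\rho/\sigma^2)$. For $\zeta$ uniform on $[0,T)$, the invariant sets
\[
A_j=\{x:jT\le z(x)+\zeta<(j+1)T\},\qquad j\ge0,
\]
partition $\M$. Two points are separated with probability at most $|z(x)-z(y)|/T$. For $a,b>0$ we have $\sqrt{ab}\,|\log(a/b)|\le|a-b|\le a+b$. Therefore
\[
\E_\zeta\iint_{x,y\text{ separated}}p_t(x,y)|\Sigma(x,y)|\le\frac1T\iint p_t(x,y)(\rho(x)+\rho(y))=\frac{2w}T=4\alpha w .
\]
Fix a value of $\zeta$ for which the integral on the left is at most $4\alpha w$. The operators $P^{(j)}=\one_{A_j}P_t\one_{A_j}$ on $L^2_\inv$ then satisfy
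\[
\sum_j\tr(P^{(j)}\Sigma)\ge4\alpha w .
\]

\emph{Step 2: counting dimensions.} Each $P^{(j)}$ is a compact positive contraction. Let $E_j$ be its spectral projection for $[2\alpha,1]$, and let $r_j$ be the rank of $E_j$. Since $P^{(j)}\preceq E_j+2\alpha\one_{A_j}$,
\begin{equation}\label{eq:Ej}
\sum_j\tr(E_j\Sigma)\ge2\alpha w .
\end{equation}
A function $f$ in the range of $E_j$ vanishes outside $A_j$ and satisfies
\[
2\alpha\|f\|^2\le\langle f,P_tf\rangle\le\|\Pi_{u'}f\|^2+\alpha\|f\|^2 .
\]
Thus $\Pi_{u'}$ is injective on this range, and $r_j\le N(u^+)$. Lemma~\ref{lem:smooth} with $s=1$ and $\lambda=u'$ also gives
\[
r_j\le N_{A_j'}(u^+)\le CQ(u^+)\mu(A_j).
\]

\emph{Step 3: Cauchy--Schwarz.} Discard the empty cells and put $b_j=\sup_{A_j}(\rho+\sigma^2)$. Then
\[
\II(\Sigma)\ge\sum_j\frac{\|\one_{A_j}\Sigma\|_{\rm HS}^2}{b_j},\qquad\tr(E_j\Sigma)\le\sqrt{r_j}\,\|\one_{A_j}\Sigma\|_{\rm HS}.
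\]
Together with \eqref{eq:Ej}, this yields $(2\alpha w)^2\le\II(\Sigma)\sum_jr_jb_j$.

We have $b_0\le2e^T\sigma^2$. On $A_j$ with $j\ge1$, the function $\rho$ exceeds $\sigma^2$ and varies by a factor at most $e^T$. Hence $b_j\mu(A_j)\le2e^T\int_{A_j}\rho\,d\mu$. Using the first bound on $r_j$ for $j=0$ and the second for $j\ge1$, we get
\[
\sum_jr_jb_j\le2e^T\big(\sigma^2N(u^+)+CwQ(u^+)\big).
\]
Since $\alpha,T,C$ depend only on $\gamma$ and $\kappa$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:upper}}

\subsection{Reduction to the Posterior Variance}

Consider linear estimators $\sum_iy_iW_i$, where the $W_i\in L^2_\inv$ depend on the inputs. Given the inputs, define
\[
r(W,\Omega)=\sum_j\Big\|h_j-\sum_ih_j(x_i)W_i\Big\|^2+\sigma^2\sum_i\|W_i\|^2 .
\]
This is nonnegative and affine in $\Omega$. As a quadratic function of $W$, it is minimized by the KRR weights $(\mathbf K+\sigma^2I)^{-1}\Omega(\mathbf x,\cdot)$, with minimum $\tr\Sigma_n$. The conditional risk of the estimator at a target $f$ is at most $r(W,f\otimes f)$.

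\begin{lemma}[cf.\ \cite{PWX}]\label{lem:saddle}
The maximizer $\Omega_n^\star$ exists. KRR with this kernel has risk at most $\Phi_n(\Omega_n^\star)$ at every invariant $f$ with $\|f\|_{\HH^s}\le B$.
\end{lemma}

\begin{proof}
The admissible operators are the positive operators with $\sum_\ell\max(1,\lambda_\ell)^s\langle\phi_\ell,\Omega\phi_\ell\rangle\le B^2$. They form a convex set that is closed in trace norm. The set is compact, because $\|\Omega-\Pi_u\Omega\Pi_u\|_{\rm tr}\le2B^2u^{-s/2}$ for $u\ge1$.

Convergence in trace norm implies convergence of the kernels in $L^2(\mu\otimes\mu)$. It also implies convergence of their diagonals in $L^1(\mu)$, since $\int\varphi(x)\Omega(x,x)\,d\mu=\tr(\varphi\Omega)$ for bounded invariant $\varphi$. Hence $\mathbf K$, $\Omega(\mathbf x,\cdot)$, and $\tr\Sigma_n$ converge in probability. As $0\le\tr\Sigma_n\le B^2$, the functional $\Phi_n$ is continuous and attains its maximum.

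Let $W^t$ be the KRR weights of the admissible kernel $\Omega^t=(1-t)\Omega_n^\star+tf\otimes f$. Then
\[
\Phi_n(\Omega_n^\star)\ge\Phi_n(\Omega^t)=\E\,r(W^t,\Omega^t)\ge(1-t)\Phi_n(\Omega_n^\star)+t\,\E\,r(W^t,f\otimes f).
\]
So $\E\,r(W^t,f\otimes f)\le\Phi_n(\Omega_n^\star)$ for $t\in(0,1)$. For fixed inputs, $W^t\to W^0$ as $t\to0$. Fatou's lemma finishes the proof.
\end{proof}

\subsection{Bounding the Posterior Variance}

Fix an admissible $\Omega$ and write $\Phi_i=\Phi_i(\Omega)$. We show that $\Phi_n\le\eps$ under \eqref{eq:upper}. With $h(x)=(h_j(x))_j\in\ell^2$,
\[
\Sigma_i(x,y)=h(x)^\top\Big(I+\sigma^{-2}\sum_{l\le i}h(x_l)h(x_l)^\top\Big)^{-1}h(y).
\]
Thus $0\preceq\Sigma_i\preceq\Omega$, and $\Sigma_i$ is admissible. The Sherman--Morrison formula gives
\[
\Sigma_{i+1}=\Sigma_i-\frac{\Sigma_i(\cdot,x_{i+1})\otimes\Sigma_i(\cdot,x_{i+1})}{\Sigma_i(x_{i+1},x_{i+1})+\sigma^2},\qquad\text{so}\qquad\Phi_{i+1}=\Phi_i-\E\,\II(\Sigma_i).
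\]

Choose $\gamma=\gamma(s,\delta)\in(0,1]$ with $(1+\gamma)^2(1+2\gamma)^{1/s}\le1+\delta$. For $0\le j\le J$, put
\[
u_j=2^{-j}(1+2\gamma)^{1/s}\lambda,\qquad\eps_j=B^2u_j^{-s}=\frac{2^{js}\eps}{1+2\gamma},\qquad
\beta_j=\frac c{\sigma^2N(u_j^+)/\eps_j+Q(u_j^+)},
\]
where $c$ is the constant of Theorem~\ref{thm:trace}. Then $u_j\ge1$, $u_j^+\le2^{-j}\bar\lambda$, and $\beta_j\le1$.

\emph{One scale.} An admissible $\Sigma$ with trace $w$ satisfies $\tr(\Pi_{u_j}\Sigma)\ge w-\eps_j$. If $w\ge(1+\gamma)\eps_j$, this is at least $\gamma w/2$, and Theorem~\ref{thm:trace} gives $\II(\Sigma)\ge\beta_jw$. In all cases, therefore, $\II(\Sigma)\ge\beta_j(w-(1+\gamma)\eps_j)$. Taking expectations and iterating,
\[
\Phi_{i+l}\le(1+\gamma)\eps_j+e^{-\beta_jl}\,\Phi_i .
\]
Consequently, if $\Phi_i\le9\cdot2^s\eps_j$, then $l_j=\lceil\beta_j^{-1}\log(9\cdot2^s/\gamma)\rceil$ further samples give $\Phi_{i+l_j}\le(1+2\gamma)\eps_j$. For $j\ge1$, this is at most $3\cdot2^s\eps_{j-1}$, so the next scale can begin. For $j=0$, it equals $\eps$.

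\emph{The starting scale.} Let $i_0=\lceil\sigma^2/\eps\rceil$. Comparing with the sample mean, whose weights are the constants $1/i_0$, we get
\[
\Phi_{i_0}\le2\sum_j\operatorname{Var}_\mu(h_j)+\eps\le2B^2\max(1,\lambda_1)^{-s}+\eps .
\]
By the definition of $J$, we have $\max(1,\lambda_1)>2^{-J-1}\lambda$. Hence $\Phi_{i_0}\le9\cdot2^s\eps_J$.

Running through $j=J,\dots,0$ shows that $\Phi_n\le\eps$ whenever $n\ge i_0+\sum_jl_j$. Since $\sum_j1/\eps_j\le C(s)/\eps$ and $N,Q\ge1$, this total is bounded by the right side of \eqref{eq:upper}. Lemma~\ref{lem:saddle} now gives the first assertion of the theorem.

\subsection{Summing the Scales when $\Ric\ge0$}

It remains to remove the sum when $\kappa=0$. We need the following auxiliary growth estimate. It is in the spirit of the dimension-free eigenvalue ratios of \cite{Liu}. Its proof uses test functions obtained by multiplication, as in \cite{PPW}, and a gradient estimate in the style of \cite{CY}.

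\begin{lemma}\label{lem:double}
If $\Ric\ge0$, there is a universal $C_*$ such that $N_A(C_*\lambda)\ge2N_A(\lambda)$ for all invariant $A$ and all $\lambda\ge\lambda_1$. In particular, $Q(C_*\lambda)\ge2Q(\lambda)$.
\end{lemma}

Given the lemma, let $q=\lceil\log_2C_*\rceil$. Then $Q(2^{-j}\bar\lambda)\le2^{-\lfloor j/q\rfloor}Q(\bar\lambda)$ for $j\le J$. The sum in \eqref{eq:upper} is thus at most $2qQ(\bar\lambda)$, which completes the proof of Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Lemma \ref{lem:double}]
Put $a=100\lambda$, $b=100$, and $\mathcal R=(1+L/a)^{-1}$. Let $S_\pm=\{\pm\phi_1>0\}$.

\emph{Step 1: two phase functions.} Fix a sign, and write $S=S_\pm$ and $f=(\pm\phi_1)_+$. Then $f\ne0$ and $\EE(f)=\lambda_1\|f\|^2$. Maximize
\[
\mathcal F(g)=\langle g,\mathcal Rg\rangle-\tfrac34\|g\|^2-\tfrac2b\int g\,d\mu
\]
over invariant $g$ with $0\le g\le\one_S$. This set is weakly compact. Since $\mathcal R$ is compact, $\mathcal F$ is weakly upper semicontinuous, so a maximizer exists.

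To see that the maximum is positive, let $g_t=\min\{(f/t-1)_+,1\}$. Fubini's theorem gives
\[
\int_0^\infty t\|g_t\|^2dt\ge\frac{\|f\|^2}8,\qquad\int_0^\infty t\,\EE(g_t)\,dt=\EE(f)\log2,\qquad\int_0^\infty t\int g_t\,d\mu\,dt\le\frac{\|f\|^2}2 .
\]
Using $\langle g,\mathcal Rg\rangle\ge\|g\|^2-\EE(g)/a$, we find $\int_0^\infty t\mathcal F(g_t)\,dt\ge(\frac1{32}-\frac2{100})\|f\|^2>0$.

Let $g\ne0$ be a maximizer and $v=\mathcal Rg$. Then $v>0$ and $\Delta v=a(v-g)$. By elliptic regularity, $v\in W^{2,p}$ for all finite $p$, so $v\in C^1$. Decreasing $g$ on an invariant set cannot increase $\mathcal F$, and therefore
\begin{equation}\label{eq:core}
v\ge\tfrac34g+\tfrac1b\qquad\text{a.e.\ on }\{g>0\}.
\end{equation}
By (F3), $|\nabla P_tg|\le(8t)^{-1/2}$. Since $v=a\int_0^\infty e^{-at}P_tg\,dt$, it follows that $|\nabla v|\le\sqrt a$.

Set $\psi=-\log v$, so that
\begin{equation}\label{eq:psi}
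|\nabla\psi|^2-\Delta\psi=a(1-g/v),\qquad0\le g/v\le\tfrac43\one_S .
\end{equation}
Outside the open set $U=\{v<1/b\}$ we have $|\nabla\psi|^2\le b^2a$. By \eqref{eq:core}, $U\ne\M$ and $g=0$ a.e.\ in $U$. Hence $\psi$ is smooth in $U$, and Bochner's formula gives
\[
\tfrac12\Delta|\nabla\psi|^2\ge\langle\nabla\psi,\nabla|\nabla\psi|^2\rangle\qquad\text{in }U.
\]
Suppose the maximum of $|\nabla\psi|^2$ exceeded $b^2a$. The set of maximum points would be closed, contained in $U$, and open by the strong maximum principle. This contradicts the connectedness of $\M$. Thus, on all of $\M$,
\begin{equation}\label{eq:psibounds}
|\nabla\psi|\le b\sqrt a,\qquad|\Delta\psi|\le2b^2a .
\end{equation}
Denote the two functions constructed in this way by $\psi_\pm$.

\emph{Step 2: one phase is nondegenerate.} Let $V$ realize $N_A(\lambda)$, and put $q_\pm(f)=\int|f|^2|\nabla\psi_\pm|^2d\mu$. Since $S_+$ and $S_-$ are disjoint, \eqref{eq:psi} gives $\sum_\pm(|\nabla\psi_\pm|^2-\Delta\psi_\pm)\ge2a/3$. Multiply by $f^2$, for $f\in V$, and integrate by parts:
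\[
\tfrac23a\|f\|^2\le\sum_\pm\Big(q_\pm(f)+2\sqrt{q_\pm(f)\EE(f)}\Big)\le2q_+(f)+2q_-(f)+2\EE(f).
\]
Hence $q_+(f)+q_-(f)\ge a\|f\|^2/4$ on $V$. Diagonalizing $q_+$ produces a sign and a subspace $V_0$ with $\dim V_0\ge\frac12\dim V$ on which $q_\pm(f)\ge a\|f\|^2/8$. Write $\psi$ and $q$ for this sign.

\emph{Step 3: modulation.} Let $T=144b^2$ and $F=\sum_{j=1}^4e^{\mathrm ijT\psi}f_j$, with $f_j$ in the complexification of $V_0$. For $j\ne l$ and $\omega=(j-l)T$, integration by parts and \eqref{eq:psibounds} give
\[
\Big|\int e^{\mathrm i\omega\psi}f_j\bar f_l|\nabla\psi|^2\Big|
=\frac1{|\omega|}\Big|\int e^{\mathrm i\omega\psi}\big(f_j\bar f_l\Delta\psi+\langle\nabla(f_j\bar f_l),\nabla\psi\rangle\big)\Big|
\le\frac{3b^2a}T\|f_j\|\|f_l\| .
\]
Summing over $j$ and $l$,
\[
b^2a\|F\|^2\ge q(F)\ge\Big(\frac a8-\frac{9b^2a}T\Big)\sum_j\|f_j\|^2=\frac a{16}\sum_j\|f_j\|^2 .
\]
Also $\EE(F)\le100T^2b^2a\sum_j\|f_j\|^2$. The functions $F$ are invariant and vanish outside $A$. They form a complex space of dimension $4\dim V_0\ge2\dim V$, on which $\EE(F)\le C_*\lambda\|F\|^2$ for a universal $C_*$. Complexification does not change the eigenvalue count of a real quadratic form, so the lemma follows.
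\end{proof}

\section{Proofs of Corollary \ref{cor:fixed}, Proposition \ref{prop:fixedeps}, and Theorem \ref{thm:sets}}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Constants here depend on $\M$ and $G$. Let $D=\dim\M$, and let $O$ be an orbit of the smallest dimension $q=D-d_*$. For small $r$, the invariant function $(1-\operatorname{dist}(\cdot,O)/r)_+$ has Rayleigh quotient $O(r^{-2})$, and its support has measure of order $r^{d_*}$. Hence $Q(\lambda)\ge c\lambda^{d_*/2}$.

For the converse, let $t=1/\lambda\le1$. With Haar probability measure on $G$,
\[
N_x(\lambda)\le e\int_Gp_t(x,\tau x)\,d\tau .
\]
At each point, some $q$ elements $X_1,\dots,X_q$ of the Lie algebra give independent tangent vectors. For $x$ near that point, the maps $z\mapsto\exp(\sum_iz_iX_i)x$ are uniformly bi-Lipschitz on a small ball of $\mathbb R^q$. By compactness, every $x$ therefore admits $I\ge ct^{-q/2}$ group elements $\tau_i$ such that the points $\tau_ix$ are $\sqrt t$-separated.

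The Gaussian bound $p_t(x,y)\le Ct^{-D/2}e^{-\operatorname{dist}(x,y)^2/(5t)}$ \cite{LY} then gives $\sum_ip_t(x,\tau\tau_ix)\le Ct^{-D/2}$ for all $\tau$. Integrating over $\tau$ yields $N_x(\lambda)\le Ct^{-D/2}/I\le C\lambda^{d_*/2}$. By \eqref{eq:Qlocal}, $Q(\lambda)\asymp\lambda^{d_*/2}$.

Finally, $N(\lambda)\asymp\lambda^{d/2}$ \cite{BH,Don}. The sum in \eqref{eq:upper} is geometric, so Theorems~\ref{thm:upper} and~\ref{thm:lower} give $n_G(\eps)\asymp\eps^{-1-d/(2s)}+\eps^{-d_*/(2s)}$. Inverting proves the claim.
\end{proof}

From now on $\M=\X^m$, so Corollary~\ref{cor:main} applies. Products of eigenfunctions of $\X$ form a basis that $G\le S_m$ permutes. Hence $N(u;G)$ is the number of $G$-orbits of multi-indices $(\ell_1,\dots,\ell_m)$ with $\sum_i\nu_{\ell_i}\le u$. In particular,
\begin{equation}\label{eq:boson}
N(u;S_m)\le e^{tu}\prod_{\ell\ge1}(1-e^{-t\nu_\ell})^{-1}\qquad(t>0).
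\end{equation}
The logarithmic Sobolev inequality $\Ent(f^2)\le C\EE(f)$, for $\|f\|=1$, holds on $\X$ and with the same constant on $\X^m$ \cite[Chapter 5]{BGL}. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:lsi}
Q(u)\le e^{Cu}N(u;G).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:fixedeps}]
The finite sums of eigenvalues of $\X$ form a locally finite set. Choose $\delta$ so that none lies in $[(1-\delta)\lambda,(1+\delta)\lambda]$. Corollary~\ref{cor:main} and \eqref{eq:lsi} give $n_G(\eps)\asymp N(\lambda;G)$.

A multi-index counted by $N(\lambda;G)$ has at most $j$ nonzero entries, taken from a fixed finite list, and every support of size at most $j$ occurs. So $N(\lambda;G)$ is comparable to the number of orbits of subsets of size at most $j$. This is of order $m^j$ for the trivial group. It is of order $m^{j-1}$ for shifts, since that group is transitive and has order $m$. For sets it is at most $j+1$. For graphs it is at most the number of unlabeled graphs with at most $j$ edges and no isolated vertices.
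\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}(a)]
We apply Corollary~\ref{cor:main} with $\delta=1/2$, so we must estimate $N(u;G)$ and $Q(u)$ for $u\ge m$.

Let $g$ be a bump on a ball of radius $r$ in $\X$. The symmetric function $g^{\otimes m}$ has Rayleigh quotient at most $Cm/r^2$, and its support has measure at most $(Cr^k)^m$. Hence $Q(u)\ge(cu/m)^{km/2}$; for bounded $u/m$ this is trivial after decreasing $c$. Counting the multi-indices with all $\nu_{\ell_i}\le u/m$ gives $N(u;G)\ge(cu/m)^{km/2}/|G|$. This proves the lower bound.

Let $t=m/u$, so that $Z(t)\le(Cu/m)^{k/2}$. By homogeneity, $N_x(u)\le N(u;\id)\le e^mZ(t)^m$. Thus \eqref{eq:Qlocal} gives $Q(u)\le(Cu/m)^{km/2}$. Computing the trace of $P_t$ on invariant functions,
\[
e^{-m}N(u;G)\le\frac1{|G|}\sum_{\pi\in G}\ \prod_{\text{cycles }o\text{ of }\pi}Z(|o|t)\le\frac1{|G|}\sum_{\pi\in S_m}Z(t)^{\#\text{cycles}(\pi)}\le\frac{(Z(t)+m)^m}{|G|}.
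\]
Take $u=3\lambda/2$. If $u\ge m^{1+2/k}$, this gives $N(u;G)\le(Cu/m)^{km/2}/|G|$. Otherwise $1/\eps\le u^s\le C^m$, and $N(u;G)/\eps\le C^mQ(u)$. In both cases the upper bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}(b)]
The upper bound follows from \eqref{eq:boson} with $t=1$ and from \eqref{eq:lsi}. For the lower bound, let $\phi$ be a normalized first eigenfunction of $\X$, and put
\[
\eta^2=\min\Big\{\frac u{2m\nu_1},\ \|\phi\|_\infty^{-2}\Big\},\qquad F=\Big(\frac{1+\eta\phi}{\sqrt{1+\eta^2}}\Big)^{\otimes m},\qquad b=\int F\,d\mu=(1+\eta^2)^{-m/2}.
\]
Then $F\ge0$, $\|F\|=1$, and $\EE(F)\le u/2$. The function $f=(F-1/(4b))_+$ satisfies $f^2\ge F^2-F/(2b)$, so $\|f\|^2\ge1/2$. Also $\EE(f)\le u/2$ and $\mu(f>0)\le4b^2$. Therefore
\[
Q(u)\ge\tfrac14(1+\eta^2)^m\ge\tfrac14e^{c\min\{u,m\}}.
\]
Theorem~\ref{thm:lower} and $n_{S_m}(\eps)\ge1$ complete the proof.
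\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}(c)]
\emph{Step 1: reduction.} The function $\Ha$ is concave and finite, hence continuous. The function $\Hs$ is nonnegative and nondecreasing. It is right-continuous, because $H^1(\X)$ embeds compactly in some $L^p$ with $p>2$, on which $\Ent(g^2)$ is continuous. It is left-continuous, because replacing $g$ by $\sqrt{(1-\eta)g^2+\eta}$ multiplies the energy by at most $1-\eta$. Since $1/\eps=e^{o(m)}$, Corollary~\ref{cor:main} with $\delta\to0$ reduces the two limits to computing the exponential rates of $N(am)$ and $Q(am)$.

For the trivial group, Cram\'er's theorem gives $\frac1m\log N(am)\to\Ha(a)$. By homogeneity and \eqref{eq:Qlocal}, $Q(am)$ has the same rate. For $S_m$, letting $t\to0$ in \eqref{eq:boson} shows that $N(am)=e^{o(m)}$. It remains to prove that $\frac1m\log Q(am)\to\Hs(a)$.

\emph{Step 2: lower bound on $Q$.} Take $g\ge0$ with $\|g\|=1$ and $\EE(g)<a$. For $\eta>0$, put
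\[
F=g^{\otimes m},\qquad\theta^2=e^{m(\Ent(g^2)-\eta)},\qquad f=(F-\theta)_+ .
\]
Under the probability measure $F^2\mu$, the law of large numbers gives $\theta/F\to0$ in probability. Hence $\|f\|\to1$. Moreover, $\EE(f)\le m\EE(g)$ and $\mu(f>0)\le\theta^{-2}$. So $Q(am)\ge\theta^2$ for large $m$. Optimizing over $g$ and $\eta$ gives $\liminf\frac1m\log Q(am)\ge\Hs(a)$.

\emph{Step 3: upper bound on $Q$.} By \eqref{eq:Qvol}, it suffices to bound $1/\mu(A)$ when $A$ carries a nonzero symmetric $f$ with $\EE(f)\le am\|f\|^2$. We use the HWI inequality \cite[Corollary 20.13]{Vil}: if $\Ric\ge0$ and $\|F\|=\|F'\|=1$, then
\[
\Ent(F^2)\le\Ent(F'^2)+2\,W_2(F^2\mu,F'^2\mu)\sqrt{\EE(F)} .
\]
Here $W_2$ is the quadratic Wasserstein distance. The inequality extends from Lipschitz $F$ to $F\in H^1$ by approximation.

Let $e_x=\frac1m\sum_i\delta_{x_i}$ be the empirical measure of $x\in\X^m$. The map $x\mapsto e_x$ is $m^{-1/2}$-Lipschitz for $W_2$. The space of probability measures on $\X$ is compact. So for $\eta>0$ it carries finitely many Lipschitz functions $\chi_j$ with $\sum_j\chi_j^2=1$, each supported in a ball of radius $\eta$. The IMS identity gives
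\[
\sum_j\EE(\chi_j(e_x)f)=\EE(f)+\int f^2\sum_j|\nabla_x\chi_j(e_x)|^2d\mu\le(am+C_\eta)\|f\|^2 .
\]
Normalizing one of the pieces, we obtain a symmetric $F$ that vanishes outside $A$, with $\|F\|=1$ and $\EE(F)\le am+C_\eta$. The measures $e_x$ with $F(x)\ne0$ are within distance $2\eta$ of one another.

Let $\nu=\int e_xF(x)^2d\mu(x)$ be the one-point marginal of $F^2\mu$, and let $g^2$ be its density. Cauchy--Schwarz and symmetry give $\EE(g)\le\EE(F)/m$. By the convexity of $W_2^2$, we have $W_2(e_x,\nu)\le2\eta$ whenever $F(x)\ne0$.

Draw $x\sim F^2\mu$ and $y\sim\nu^{\otimes m}$ independently. Since $\X$ is compact, $\E W_2^2(e_y,\nu)\to0$ uniformly in $\nu$. Match the coordinates of $x$ and $y$ optimally, and then relabel the matched pairs by a uniform random permutation. By symmetry this is a coupling of the two laws. Hence, for large $m$,
\[
W_2^2(F^2\mu,\nu^{\otimes m})\le m\,\E W_2^2(e_x,e_y)\le9\eta^2m .
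\]
Lemma~\ref{lem:basic} and the HWI inequality with $F'=g^{\otimes m}$ now give
\[
\frac1m\log\frac1{\mu(A)}\le\frac{\Ent(F^2)}m\le\Hs\Big(a+\frac{C_\eta}m\Big)+6\eta\sqrt{a+C_\eta/m}.
\]
This is uniform in $A$. Let $m\to\infty$ and then $\eta\to0$.

\emph{Step 4: large $a$.} As $t\to0$, we have $Z(t)\sim\vol(\X)(4\pi t)^{-k/2}$. Minimizing over $t$ gives
\[
\Ha(a)=\log\vol(\X)+\frac k2\log\frac{ea}{2\pi k}+o(1).
\]
We claim that
\begin{equation}\label{eq:Hs}
\Hs(a)=\log\vol(\X)+\frac k2\log\frac{2a}{\pi ek}+o(1).
\end{equation}
The Euclidean logarithmic Sobolev inequality \cite[Section 6.2]{BGL} states that
\[
\int_{\mathbb R^k}v^2\log v^2\le\frac k2\log\Big(\frac2{\pi ek}\int_{\mathbb R^k}|\nabla v|^2\Big)\qquad\text{if }\int_{\mathbb R^k}v^2=1,
\]
with equality for Gaussians. Truncated Gaussians, rescaled into a small coordinate ball, give the lower bound in \eqref{eq:Hs}.

For the upper bound, take smooth $\chi_j$ on $\X$ with $\sum_j\chi_j^2=1$, each supported in a $(1+\eta)$-bi-Lipschitz chart. Given $g$ with $\|g\|=1$ and $\EE(g)\le a$, put $p_j=\|\chi_jg\|^2$, and put $g_j=\chi_jg/\sqrt{p_j}$ when $p_j>0$. By convexity and the IMS identity,
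\[
\Ent(g^2)\le\sum_jp_j\Ent(g_j^2),\qquad\sum_jp_j\EE(g_j)\le a+C_\eta .
\]
Apply the Euclidean inequality to the square root of the Lebesgue density of $g_j^2\mu$ in its chart. This gives
\[
\Ent(g_j^2)\le\log\vol(\X)+\frac k2\log\frac{2(\EE(g_j)+C_\eta)}{\pi ek}+O(\eta).
\]
Concavity of the logarithm proves the upper bound in \eqref{eq:Hs}, on letting $a\to\infty$ and then $\eta\to0$. Subtracting the two expansions yields $\Ha(a)-\Hs(a)\to\frac k2\log(e^2/4)=k\log(e/2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let the noise be $\mathcal N(0,\sigma^2)$, put $u=(1-\delta)\lambda\ge1$, and suppose that $\RR_n\le\eps$. We bound $n$ from below by each of the two terms.

\emph{The noise term.} This is Assouad's argument. Let $p=N(u)$ and $r^2=B^2u^{-s}=(1-\delta)^{-s}\eps$. For independent uniform signs $\omega_\ell$, the function
\[
f=\frac r{\sqrt p}\sum_{\ell<p}\omega_\ell\phi_\ell
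\]
lies in the Sobolev ball. Flipping one sign changes the law of the data by a Kullback--Leibler divergence of $2nr^2/(p\sigma^2)$. By Pinsker's inequality, the total variation distance is at most $\Delta_n=\sqrt{nr^2/(p\sigma^2)}$.

Let $\hat\omega_\ell$ be the posterior mean of $\omega_\ell$ given the data and the other signs. Then $\E|\hat\omega_\ell|$ is the average of these total variation distances, so $\E\hat\omega_\ell^2\le\Delta_n$. Every estimator therefore has Bayes risk at least
\[
\frac{r^2}p\sum_{\ell<p}(1-\E\hat\omega_\ell^2)\ge r^2(1-\Delta_n).
\]
Since $\RR_n\le\eps$, we get $\Delta_n\ge1-(1-\delta)^s$. This means $n\ge c\,\sigma^2N(u)/\eps$.

\emph{The covering term.} Define $\gamma\in(0,1)$ by $(1+\gamma)^3u=\lambda$. Let $A$ be invariant with $p=N_A(u)\ge1$, and let $V$ realize this dimension. By \eqref{eq:markov}, Lemma~\ref{lem:smooth} applies at level $(1+\gamma)u$ with $\alpha=\gamma/(1+\gamma)$. It gives a $p$-dimensional space $V'$ of smooth functions that vanish outside a set $A'$ with $\mu(A')\le C\mu(A)$. The $L^2$ sphere of radius $r$ in $V'$ lies in the Sobolev ball, where now
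\[
r^2=B^2\big((1+\gamma)^2u\big)^{-s}=(1+\gamma)^s\eps .
\]

Draw $f$ uniformly from this sphere. Given the inputs, let $U\subset V'$ consist of the functions that vanish at every $x_i$. Then $\dim U\ge p-\#\{i:x_i\in A'\}$. Changing the sign of the $U$-component of $f$ preserves both the prior and the data. So the conditional Bayes risk is at least the mean squared norm of this component, which is $r^2\dim U/p$. Averaging over the inputs,
\[
\eps\ge\RR_n\ge(1+\gamma)^s\eps\Big(1-\frac{Cn\mu(A)}p\Big).
\]
Hence $n\ge cN_A(u)/\mu(A)$. Taking the supremum over $A$ gives $n\ge cQ(u)$. Averaging the two lower bounds proves the theorem. \qed

\end{document}
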